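# Listwise Consistency without Distributional Assumptions - Theory and Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how nearly consistent a convex listwise loss can be when nothing is assumed about the labels. It is known that no convex loss on $n$ scores, followed by sorting, is consistent for the permutation $0-1$ loss, expected reciprocal rank (ERR), average precision (AP), or pairwise disagreement (PD). We show that this obstruction disappears on long lists if the loss is drawn at random once, before training. For each of the four measures we construct a random convex loss whose expected regret tends to zero with $n$, uniformly over all distributions. We also prove lower bounds for all random convex losses. The optimal regret is $\Theta(1/n)$ for the top-$k$ $0-1$ loss with $2\le k\le n/2$, and $n^{-1/2}$ up to logarithmic factors for ERR. In both cases every fixed convex loss has constant worst-case regret. For whole permutations we obtain regret $O(1/\log n)$ with a smooth loss that is computable in polynomial time.

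## 1. Introduction

A learning-to-rank method typically scores $n$ objects, sorts the scores, and trains the scoring function with a convex surrogate loss. Xia et al. (2008) asked when this yields the best ranking in the large sample limit. They defined consistency over all distributions on permutations and gave a sufficient condition for order preserving distributions. They left weaker conditions, cost-sensitive measures, and other surrogates as open directions.

Later answers were largely negative. Unrestricted consistency for their $0-1$ loss requires $n!-1$ scores (Ramaswamy & Agarwal, 2016). No convex score-and-sort loss is consistent for ERR, AP, or PD (Calauzènes et al., 2012). It has therefore seemed necessary to restrict the distribution, give up convexity, or learn many more than $n$ scores.

These results concern exact consistency of one fixed loss. In this paper we let the learner draw its loss at random, and we measure the regret that remains.

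First, we quantify the obstruction for fixed losses. For the $0-1$ loss, ERR, and AP, their regret is bounded below by a constant that does not depend on $n$.

Second, we construct random convex losses with vanishing regret. The score vector is split into two orthogonal parts. A small part records random quantiles of the label distribution, which serve as a sample from it. A large part moves to the ranking that is best for this sample, and it determines the outcome of the sort.

Third, we make the construction efficient for the $0-1$ loss. The resulting method, ListRQ, has a regret transfer inequality with a polynomial constant.

Finally, we show that no random convex loss has a better exponent for the top-$k$ $0-1$ loss ($2\le k\le n/2$) or for ERR, even if sorting is replaced by an arbitrary decoder.

Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 states the results and proves the upper bounds. Section 5 describes ListRQ, Section 6 proves the lower bounds, and Section 7 concludes.

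## 2. Related Work

Work on consistency in ranking falls into three groups. The first gives positive results, either for measures such as NDCG that are optimized by sorting expected gains (Cossock & Zhang, 2006; Ravikumar et al., 2011), or under assumptions on the distribution (Xia et al., 2008; 2009; Ramaswamy et al., 2013).

The second gives impossibility results (Duchi et al., 2010; Calauzènes et al., 2012). Calauzènes and Usunier (2020) showed that consistent convex ranking losses exist only where regression is already consistent. Our Proposition 3 is a quantitative form of their connectedness argument. Ramaswamy and Agarwal (2016) proved dimension lower bounds from the fact that one point minimizes the surrogate risk for a whole affine family of distributions. We use that fact too, but a random loss calls for an average-case argument.

The third relaxes consistency. Struminsky et al. (2018) studied inconsistent quadratic surrogates. Nueve et al. (2024) traded dimension against low-noise assumptions for the $0-1$ loss, including on permutations. Random label codes with regression and special decoders appear in Hsu et al. (2009) and, for the Jaccard measure, in Zhang (2026). We know of no earlier vanishing, distribution-free bound for the four measures above that uses only $n$ scores and sorting.

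We also borrow several tools:

- quantile losses (Koenker & Bassett, 1978);
- eliciting one statistic given another (Lambert et al., 2008);
- universal hashing (Carter & Wegman, 1979);
- random subspaces meeting cones (Gordon, 1988; Amelunxen et al., 2014);
- the density of a perturbed minimizer (Chaudhuri et al., 2011).

## 3. Listwise Approach

An input $\mathbf x$ is a list of $n\ge4$ objects, and its label $y$ lies in a finite set $Y$. A permutation $\sigma$ puts object $\sigma(i)$ at position $i$. A ranker computes $\mathbf g(\mathbf x)\in R^n$ and returns $sort(\mathbf g(\mathbf x))$, with any fixed rule for ties. As in the consistency analysis of Xia et al. (2008), $\mathbf g$ may be any measurable vector-valued function of the list.

The target loss $l(\sigma,y)$ takes values in $[0,1]$. We consider four examples.

**Top-$k$ $0-1$ loss.** The label is a permutation, and $l=1$ unless $\sigma$ and $y$ agree in their first $k$ positions. The case $k=n$ is the permutation $0-1$ loss.

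**ERR with cutoff $k$.** Here $\{0,1\}^n\subset Y\subset[0,1]^n$, and

$$1-l(\sigma,y)=\sum_{i\le k}\frac{y_{\sigma(i)}}{i}\prod_{j<i}(1-y_{\sigma(j)}).$$

Put $\alpha_i=\frac1i-\frac1{i+1}$ for $i<k$ and $\alpha_k=\frac1k$. These weights sum to one, and summation by parts gives

$$l(\sigma,y)=\sum_{i\le k}\alpha_i\prod_{j\le i}(1-y_{\sigma(j)}).\tag{1}$$

**AP.** Here $y\in\{0,1\}^n\setminus\{0\}$ has $|y|$ ones, and

$$1-l(\sigma,y)=\frac1{|y|}\sum_{i\le j}\frac{y_{\sigma(i)}y_{\sigma(j)}}{j}.\tag{2}$$

**PD.** The label is a set of pairwise preferences, at most one for each pair of objects. The loss is the number violated by $\sigma$, divided by $\binom n2$.

A surrogate is a family of functions $\phi_y:R^n\to[0,\infty)$. For a distribution $p$ on $Y$, write

$$reg_p(\sigma)=E_p\,l(\sigma,y)-\min_{\sigma'}E_p\,l(\sigma',y),\qquad Q_p=\sum_yp_y\phi_y,\qquad \Delta_p(\mathbf g)=Q_p(\mathbf g)-\inf Q_p .$$

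A *random loss* is a surrogate $\phi^\omega$ that depends measurably on a seed $\omega$. The seed is independent of the data, and the same seed is used for all lists.

## 4. Theoretical Analysis

### 4.1. Properties of Loss Function

**Definition 1.** *The consistency gap of $\phi$ at $p$ is*

$$gap(\phi,p)=\max\Big\{reg_p(\sigma):\ \inf_{sort(\mathbf g)=\sigma}Q_p(\mathbf g)=\inf Q_p\Big\}.$$

*The worst-case gap of a random loss is $\sup_pE_\omega\,gap(\phi^\omega,p)$.*

For the permutation $0-1$ loss and a unique mode, zero gap is the inequality that defines consistency in Xia et al. (2008). Our upper bounds hold in a stronger sense.

**Definition 2.** *A random loss is $(\epsilon,C)$-consistent if there is a function $e(\omega,p)\ge0$ with $E_\omega e(\omega,p)\le\epsilon$ for every $p$, such that*

$$reg_p(sort(\mathbf g))\le e(\omega,p)+C\Delta^\omega_p(\mathbf g)\quad\text{for all }\omega,p,\mathbf g.$$

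Let $R$ and $R^\phi$ be the expected target and surrogate losses under any joint distribution of $(\mathbf x,y)$. Integration over $\mathbf x$ gives, simultaneously for all scoring functions,

$$R(sort\circ\mathbf g)-\inf R\ \le\ \bar e(\omega)+C\big(R^{\phi}(\mathbf g)-\inf R^{\phi}\big),\qquad E_\omega\bar e(\omega)\le\epsilon.\tag{3}$$

In particular, (3) applies to a function trained with $\phi^\omega$.

### 4.2. Consistency

We begin with fixed losses.

**Proposition 3.** *Let $k\ge2$. For every fixed convex loss there is a distribution at which its gap is at least $\delta$, where $\delta=1/2$ for the top-$k$ $0-1$ loss, $\delta=1/24$ for AP, and $\delta=1/48$ for ERR.*

*Proof.* Say that $\sigma$ has type 0 if objects $1,2$ both precede objects $3,4$, and type 1 if the reverse holds. Otherwise call it mixed. We choose distributions $p^t=(1-t)p^0+tp^1$ with two properties. Mixed permutations have regret at least $\delta$ for all $t\in[0,1]$. Type $i$ has regret at least $\delta$ at $t=1-i$. In each case $p^1$ is obtained from $p^0$ by exchanging the two pairs.

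- For the $0-1$ loss, $p^0$ is the point mass at $(1,2,3,4,\dots,n)$. Both properties are immediate.
- For AP, $p^0$ makes exactly objects $1,2$ relevant. The best type 0 permutation has AP values $(1,\frac5{12})$ under $(p^0,p^1)$. A mixed permutation has values at most $(\frac56,\frac12)$ or $(\frac34,\frac7{12})$, in some order. Its regret is therefore at least $\frac1{24}$.
- For ERR, $p^0$ takes $y_1,y_3,y_4$ to be independent fair bits, $y_2=1-y_1$, and all other entries zero. For $t\le\frac12$, the order $(1,2,3,4,\dots)$ minimizes the expectation of every term in (1). A mixed permutation loses at least $\alpha_2(1-t)/4\ge\frac1{48}$ in the second term, as does type 1 at $t=0$. The case $t\ge\frac12$ is symmetric.

For $\varepsilon>0$, the minimizer of $Q_{p^t}+\varepsilon\|\mathbf g\|^2$ is continuous in $t$. The sets $U_0=\{\min(g_1,g_2)>\max(g_3,g_4)\}$ and $U_1=\{\min(g_3,g_4)>\max(g_1,g_2)\}$ are open and disjoint. Hence the path of minimizers starts in $U_1$, ends in $U_0$, or visits a point outside both sets. Any point outside both is a limit of points with mixed order.

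In every case we obtain $t_\varepsilon$ and $\sigma_\varepsilon$ with regret at least $\delta$, such that the minimizer $\mathbf g_\varepsilon$ lies in the closure of $\{sort=\sigma_\varepsilon\}$. Let $\varepsilon\to0$ along a sequence with $\sigma_\varepsilon$ constant and $t_\varepsilon\to t$. The losses are nonnegative and $p^t\le(1+o(1))p^{t_\varepsilon}$ coordinatewise. Thus $\limsup Q_{p^t}(\mathbf g_\varepsilon)\le\inf Q_{p^t}$, and the gap at $p^t$ is at least $\delta$. ∎

Our main result is that a random choice of loss removes these constants.

**Theorem 4.** *In each case below there is an $(\epsilon,C)$-consistent random loss on $R^n$ that is convex and continuously differentiable for every seed.*

*(a) For the top-$k$ $0-1$ loss, $\epsilon=O\big(1/(n-k+\log n)\big)$.*

*(b) For ERR with any cutoff, $\epsilon=O\big(\sqrt{\log n/n}\big)$. For any target loss that depends only on the first $k\le n/2$ positions, $\epsilon=O\big(\sqrt{k\log n/n}\big)$.*

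*(c) For AP, $\epsilon=O\big((\log n/n)^{1/3}\big)$. For PD, $\epsilon=O(n^{-1/3})$.*

*In (a), $C$ and the Lipschitz constant of the gradient are polynomial in $n$, and the loss is computable in polynomial time. In (b) and (c), these two constants are polynomial in $n$ and $|Y|$.*

**Theorem 5.** *Let $2\le k\le n$, with $n$ sufficiently large. Every random convex loss on $R^n$ has worst-case gap $\Omega(1/n)$ for the top-$k$ $0-1$ loss, and $\Omega(1/\sqrt{n\log n})$ for ERR with cutoff $k$. This remains true if sorting is replaced by any decoder, which may depend on the seed.*

All implied constants are absolute. Table 1 collects the bounds.

*Table 1. Best achievable worst-case gap of convex losses on $n$ scores.*

| Target | Fixed loss | Random loss, upper bound | Random loss, lower bound |
|---|---|---|---|
| Permutation $0-1$ | $\ge1/2$ | $O(1/\log n)$ | $\Omega(1/n)$ |
| Top-$k$ $0-1$, $2\le k\le n/2$ | $\ge1/2$ | $O(1/n)$ | $\Omega(1/n)$ |
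| ERR, $2\le k\le n$ | $\ge1/48$ | $O(\sqrt{\log n/n})$ | $\Omega(1/\sqrt{n\log n})$ |
| AP | $\ge1/24$ | $O((\log n/n)^{1/3})$ | not studied |
| PD | $>0$ (known) | $O(n^{-1/3})$ | not studied |

### 4.3. Random Quantile Loss

Fix integers $1\le d<n$ and $M\ge1$, and numbers $\eta,\rho\in(0,\frac12]$. The loss has four ingredients:

- a subspace $W\subset R^n$ of codimension $d$;
- a code $c:Y\to\{1,\dots,M\}$;
- levels $\tau_1,\dots,\tau_d\in(0,1)$;
- vectors $v(y,s)\in W$ of norm at most one, for $s\in\{1,\dots,M\}^d$.

Set $v(y,s)=0$ for all other $s\in Z^d$, and put

$$\mu=\frac\eta M,\qquad r=\frac\eta{6d},\qquad\kappa=\frac{\mu r^2}{18d},\qquad L=\frac{2M\sqrt d}{\rho}.$$

Given $\mathbf g$, let $z$ be its projection onto $W$. Let $q\in R^d$ be $L$ times its coordinates in an orthonormal basis of $W^\perp$. The first part of the loss is a smoothed quantile loss:

$$F_m(t)=(1-\eta)\min\{1,\max\{0,t-m+1\}\}+\mu t,\qquad
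\psi_y(q)=dM+\sum_{j=1}^d\int_0^{q_j}\big(F_{c(y)}(t)-\tau_j\big)\,dt.$$

It is $\mu$-strongly convex. It is also nonnegative, because each integral is minimized in $(0,M)$, where it is at least $-M$.

Let $\beta:R\to[0,1]$ be a $1$-periodic $C^2$ function that vanishes within distance $r$ of $Z$ and equals one at distance at least $2r$ from $Z$. Interpolating with $6t^5-15t^4+10t^3$ gives $|\beta'|\le2/r$ and $|\beta''|\le6/r^2$. Let

$$h(u)=\max_{\|a\|\le3}\big(a\cdot u-\tfrac12\|a\|^2\big)$$

be the Huber function, which equals $\frac12\|u\|^2$ when $\|u\|\le3$. The random quantile loss is

$$\phi_y(\mathbf g)=\psi_y(q)+\kappa\,h\big(z-V_y(q)\big),\qquad V_y(q)=v(y,\lceil q\rceil)\prod_{j=1}^d\beta(q_j).\tag{4}$$

To describe its minimizer, fix $p$ and let $F=\sum_yp_yF_{c(y)}$. On $[0,M]$ this is a distribution function. Its density on $(m-1,m]$ is

$$\tilde p_m=(1-\eta)\,p\{c(y)=m\}+\eta/M.$$

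Define

$$q_j^*=F^{-1}(\tau_j),\qquad s=\lceil q^*\rceil,\qquad z^*=\sum_yp_y\,v(y,s).$$

Call the seed *regular* for $p$ if every $q^*_j$ is at distance more than $3r$ from $Z$.

**Lemma 6.** *The loss (4) is convex. Its gradient is Lipschitz, with a constant polynomial in $d,M,1/\eta,1/\rho$. If the seed is regular for $p$ and $\Delta_p(\mathbf g)<\kappa\rho^2/8$, then $\|\mathbf g-z^*\|<\rho$.*

*Proof.* The product in (4) vanishes near every point where $\lceil q\rceil$ jumps, so $V_y$ is $C^2$. The Hessian of that product has entries at most $6/r^2$ in absolute value. For $\|a\|\le3$, the Hessian of $\kappa\,a\cdot V_y$ therefore has norm at most $18d\kappa/r^2=\mu$. Hence

$$\psi_y(q)+\kappa\,a\cdot(z-V_y(q))-\kappa\|a\|^2/2$$

is convex in $(q,z)$, and so is its maximum over $a$, which is $\phi_y$. The gradient bound follows from the chain rule, since $\nabla h$ is $1$-Lipschitz and has norm at most $3$.

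Let $\Psi=\sum_yp_y\psi_y$. Its minimizer is $q^*$. The point $\mathbf g^*$ with coordinates $(q^*,z^*)$ satisfies $Q_p(\mathbf g^*)\le\Psi(q^*)+\kappa/2$. If $\|q-q^*\|>r$, then

$$Q_p(\mathbf g)\ge\Psi(q^*)+\mu r^2/2=\Psi(q^*)+9d\kappa,$$

which contradicts the bound on $\Delta_p$. So $\|q-q^*\|\le r$, and regularity gives $V_y(q)=v(y,s)$.

Put $G(z)=\sum_yp_yh(z-v(y,s))$. Then $\Delta_p(\mathbf g)\ge\kappa(G(z)-G(z^*))$. On the unit ball around $z^*$ we have $G(z)-G(z^*)=\frac12\|z-z^*\|^2$. By convexity, this difference is at least $\rho^2/8$ whenever $\|z-z^*\|\ge\rho/2$. Thus $\|z-z^*\|<\rho/2$. Finally, $q\in(0,M)^d$, so $\|\mathbf g-z\|=\|q\|/L\le\rho/2$. ∎

The levels will be drawn independently of $c$, in such a way that $\tau_j$ is uniform when $j$ is chosen uniformly. A uniform level gives a quantile with uniform fractional part. A union bound then yields

$$P(\text{the seed is not regular for }p)\le6rd=\eta.\tag{5}$$

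We take $C=8/(\kappa\rho^2)$ throughout. Regret is at most one, so Definition 2 needs to be checked only when $\Delta_p(\mathbf g)<1/C$.

It remains to find a subspace $W$ that can express the desired ranking. Call $v$ a *$k$-representative* of $\sigma$ if $\|v\|\le1$ and

$$v_{\sigma(i)}-v_{\sigma(j)}\ge n^{-3}\quad\text{whenever } i\le k \text{ and } i<j.$$

Let $v_\sigma$ be the representative in $W$ of least norm, or zero if $W$ contains none. It depends only on the first $k$ positions of $\sigma$.

**Lemma 7.** *Let $D=n-k+\ln n$ exceed a suitable absolute constant, and let $d=\lfloor D/27\rfloor$. Let $W$ be the kernel of a $d\times n$ standard Gaussian matrix $A$. For every fixed $\sigma$, the probability that $W$ contains no $k$-representative of $\sigma$ is at most $e^{-D/24}+1/n=O(1/D)$.*

*Proof.* Consider the cone $K=\{u:u_{\sigma(i)}\ge u_{\sigma(j)}\text{ for }i\le k,\ i<j\}$. For a standard Gaussian vector $\gamma$, let $X=\max\{\gamma\cdot u:u\in K,\ \|u\|=1\}$. Since $K$ contains a line, $X$ is the length of the projection of $\gamma$ onto $K$.

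The cone $K$ contains the cone of all vectors ordered by $\sigma$. The mean squared projection onto that cone is $H_n=\sum_{i\le n}1/i$ (Amelunxen et al., 2014). The cone $K$ also contains an orthant of dimension $n-k$. Hence

$$EX^2\ge\max\{H_n,(n-k)/2\}\ge D/3.$$

As $X$ is $1$-Lipschitz in $\gamma$, its variance is at most one. So $EX\ge\sqrt{D/3-1}$.

Gordon's (1988) inequality states that, for any compact set $T$ of unit vectors,

$$E\min_{\|a\|=1}\max_{u\in T}a\cdot Au\ \ge\ E\max_{u\in T}\gamma\cdot u-\sqrt d.$$

Apply it to the unit vectors of $K$. For large $D$, the right side is at least $1+\frac12\sqrt{D/3}$. The min-max is $1$-Lipschitz in $A$, so it is at least one except with probability $e^{-D/24}$. In that case the convex set $A\{u\in K:\|u\|\le1\}$ contains the unit ball.

Let $u^0_{\sigma(i)}=n-i$. By Markov's inequality, $\|Au^0\|\le n\|u^0\|$ except with probability $1/n$. When both events hold, there is $u\in K$ with $Au=-Au^0$ and $\|u\|\le n\|u^0\|$. Then $u^0+u$ lies in $W$, has all the required differences at least one, and has norm at most $(n+1)n^{3/2}\le n^3$. Divide it by $n^3$. ∎

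### 4.4. Case Studies

We now prove Theorem 4. We may assume that $n$ is large, and in (a) that $D$ is large, since otherwise $\epsilon=1$ suffices. The components of the seed are independent.

#### 4.4.1. Top-k and Permutation 0-1 Loss

Take $d$ and $W$ from Lemma 7. Put $\eta=1/n$ and $\rho=n^{-4}/4$, and let $M$ be the least power of two that is at least $16n^9$. Let $c(y)$ be a universal hash of the length-$k$ prefix of $y$, so that distinct prefixes collide with probability at most $1/M$. Let $\tau_j=(j-U)/d$, with $U$ uniform on $(0,1)$. Write $m(s)$ for the most frequent entry of $s$, and set

$$v(y,s)=\begin{cases}v_y,&c(y)=m(s),\\0,&\text{otherwise.}\end{cases}\tag{6}$$

Fix $p$. Let $P_a$ be the probability of prefix $a$, and let $P_{\max}=\max_aP_a$. If $P_{\max}\le6/d$, every permutation has regret at most $6/d$. Assume from now on that $P_{\max}>6/d$.

First, each hash bucket is nearly pure. The collision mass

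$$J=\sum_{a\ne a'}P_aP_{a'}\,1[c(a)=c(a')]$$

has mean at most $1/M$, so $J\le\rho^2$ except with probability $1/n$. A bucket of mass $S$ whose heaviest prefix has mass $P$ contributes at least $S(S-P)\ge(S-P)^2$ to $J$. So when $J\le\rho^2$, every bucket has $S-P\le\rho$.

Second, the selected bucket is nearly the heaviest. The levels are spaced $1/d$ apart, so the number of entries of $s$ equal to $m$ is within one of $d\tilde p_m$. Hence $\tilde p_{m(s)}\ge\max_m\tilde p_m-2/d$. The heaviest prefix $a^*$ in bucket $m(s)$ therefore satisfies

$$P_{a^*}\ge P_{\max}-\frac{2}{d(1-\eta)}-\rho\ \ge\ P_{\max}-\frac5d\ \ge\ \frac1n.$$

Third, sorting returns $a^*$. This prefix is independent of $W$, so it has a representative except with probability $O(1/D)$. By (6), $\|z^*-P_{a^*}v_{a^*}\|\le\rho$. If the seed is regular and $\Delta_p(\mathbf g)<1/C$, Lemma 6 gives

$$\|\mathbf g-P_{a^*}v_{a^*}\|<n^{-4}/2.$$

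The required differences in $P_{a^*}v_{a^*}$ are at least $n^{-4}$. Hence $sort(\mathbf g)$ begins with $a^*$.

Let $e(\omega,p)$ be $6/d$ plus the indicator of the exceptional events. By (5), its mean is $O(1/D)$. All parameters are polynomial in $n$, and $v_y$ solves a convex quadratic program. This proves (a). ∎

#### 4.4.2. Expected Reciprocal Rank and Other Top-k Measures

Let $c$ be a bijection, so that $M=|Y|$. Take $\eta=n^{-2}$ and independent uniform levels. Identifying labels with their codes, $s$ is then a sample of $d$ independent labels from $\tilde p$. Its law is within total variation distance $d\eta\le1/n$ of the law of a sample from $p$.

Let $\sigma_s$ minimize the average target loss on $s$, and put $v(y,s)=v_{\sigma_s}$. Then $z^*=v_{\sigma_s}$, and

$$E\,reg_p(\sigma_s)\le2\delta_d+\frac1n,\qquad
\delta_d=E\max_\sigma\Big|\frac1d\sum_{j\le d}l(\sigma,y^{(j)})-E_p\,l(\sigma,y)\Big|,\tag{7}$$

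where the $y^{(j)}$ are independent draws from $p$.

Use Lemma 7 with cutoff $\lfloor n/2\rfloor$, so that $d=\Theta(n)$, and take $\rho=n^{-3}/2$. The permutation $\sigma_s$ is independent of $W$. Except with probability $O(1/n)$, every $\mathbf g$ with $\Delta_p(\mathbf g)<1/C$ therefore sorts to a permutation that agrees with $\sigma_s$ in its first $\lfloor n/2\rfloor$ positions.

For a class of $B$ functions with values in $[0,1]$, the expected largest deviation is at most $\sqrt{\ln(2B)/(2d)}$. A top-$k$ loss has $B\le n^k$, which gives the second claim of (b).

For ERR, apply this bound to each term of (1). Since $\sum_i\alpha_i\sqrt i=O(1)$, we get $\delta_d=O(\sqrt{\log n/d})$. Positions after $\lfloor n/2\rfloor$ change ERR by at most $2/n$. This proves (b). ∎

#### 4.4.3. Average Precision and Pairwise Disagreement

Keep the code, $\eta$, the levels, and $\sigma_s$ from Section 4.4.2. Draw a uniform set $B$ of $d$ objects, and let $W=\{\mathbf g:g_i=0\text{ for }i\in B\}$. Let $v(y,s)$ give score $(n+1-i)/n^2$ to object $\sigma_s(i)$ when that object is outside $B$. Take $\rho=n^{-2}/2$.

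For a regular seed, every $\mathbf g$ with $\Delta_p(\mathbf g)<1/C$ sorts to $\sigma_s$ with the objects of $B$ moved to the end in some order. Averaged over $B$, this move costs at most $2d/n$, whatever that order is:

- For PD, only pairs that meet $B$ can change.
- For AP, all terms of (2) are nonnegative, and a term whose objects avoid $B$ cannot decrease. Each term avoids $B$ with probability at least $1-2d/n$.

To bound $\delta_d$, recall that the mean of $d$ independent copies of a vector of norm at most one has expected error at most $1/\sqrt d$. PD is the inner product of two indicator vectors on ordered pairs, each scaled by $\binom n2^{-1/2}$. Both have norm at most one, so $\delta_d\le1/\sqrt d$.

By (2), AP is the inner product of $yy^T/|y|$ with a matrix determined by $\sigma$. Their Frobenius norms are $1$ and $\sqrt{H_n}$, so $\delta_d\le\sqrt{H_n/d}$.

By (5) and (7), $\epsilon\le2\delta_d+2d/n+2/n$. Choose $d=\lceil n^{2/3}\rceil$ for PD and $d=\lceil n^{2/3}H_n^{1/3}\rceil$ for AP. This proves (c). ∎

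## 5. ListRQ

We call the method of Section 4.4.1 ListRQ, for random quantiles. The seed is needed only during training.

**Algorithm 1** ListRQ Algorithm

> **Input:** training lists $(\mathbf x^{(i)},y^{(i)})$, cutoff $k$
> Draw $W$, $c$, and $U$ once.
> Compute $c(y^{(i)})$ and $v_{y^{(i)}}$ for every training label.
> Fit a vector-valued scoring model $\mathbf g$ by minimizing the average of loss (4), with the vectors (6).
> **Output:** the ranker $sort(\mathbf g(\mathbf x))$

By (3), an inverse polynomial surrogate excess risk suffices to attain the rate in Theorem 4(a). For whole permutations, one can append $j$ dummy objects that every label ranks last and keep the cutoff at $n$. The rate then improves to $O(1/(j+\log n))$.

The construction has costs. The scoring model must be rich enough to represent the quantiles, and the polynomials have high degree. The loss is also not sound in the sense of Xia et al. (2008), since enlarging a correct score vector eventually increases it.

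In parts (b) and (c), $|Y|$ may be exponential. The required accuracy then has polynomially many bits but is exponentially small. Evaluating those losses also requires an optimal ranking for the sample $s$.

## 6. Optimality Results

A bad distribution chosen for one loss says nothing about a random loss. We need a single prior on distributions that defeats all convex losses. The next lemma shows that a minimizer in $d$ dimensions cannot reliably identify which of many more than $d$ directions was perturbed.

Let $\xi_1,\dots,\xi_N$ be independent, with density proportional to $(1-\xi^2)^4$ on $(-1,1)$. Let $I$ be an independent uniform index.

**Lemma 8.** *For each $t\ge1$ there are $c_t>0$ and $K_t\ge400$ with the following property. Let $N\ge K_td$, let $u_1,\dots,u_N$ be an orthonormal basis of $R^N$, and let $0<\theta\le1/(4t)$. Suppose that*

$$w(\xi)=\mathbf 1+\theta\sum_i\xi_iu_i$$

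*lies in $[\frac34,\frac54]^N$ with probability at least $\frac34$. Let $\phi_1,\dots,\phi_N:R^d\to[0,\infty)$ be convex. Let $Z_1,\dots,Z_N\subset R^d$ be closed sets such that each point lies in at least $7N/8$ of them. Then, with probability at least $c_t$, the vector $w'=w(\xi)+t\theta u_I$ lies in $[\frac12,\frac32]^N$ and*

$$\inf_{Z_I}\sum_jw'_j\phi_j=\inf_{R^d}\sum_jw'_j\phi_j.$$

*Proof.* **Step 1: smoothing.** Convolve $\phi_j$ with a smooth symmetric kernel of radius $\varepsilon$ and add $\varepsilon\|\mathbf g\|^2$. The result $\phi_j^\varepsilon$ is at least $\phi_j+\varepsilon\|\mathbf g\|^2$ and converges pointwise to $\phi_j$. Let $b=\varepsilon b_0$, with $b_0$ independent and uniform in the unit ball. For $w\in[\frac12,\frac32]^N$, let $\mathbf g_\varepsilon(w)$ minimize $\sum_jw_j\phi_j^\varepsilon(\mathbf g)-b\cdot\mathbf g$.

Since $b\cdot\mathbf g-\varepsilon\|\mathbf g\|^2\le\varepsilon/4$, these points form a minimizing sequence for $\sum_jw_j\phi_j$ as $\varepsilon\to0$. By the reverse Fatou lemma, it suffices to prove for each $\varepsilon$ that

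$$P\big(w'\in[\tfrac12,\tfrac32]^N,\ \mathbf g_\varepsilon(w')\in Z_I\big)\ge c_t.\tag{8}$$

**Step 2: changing the weights while keeping the minimizer.** Let $A(\mathbf g)$ have columns $\nabla\phi_j^\varepsilon(\mathbf g)$. Put $H_j=\nabla^2\phi_j^\varepsilon(\mathbf g)$ and $H(w)=\sum_jw_jH_j$. For fixed $w$, the map $\mathbf g\mapsto A(\mathbf g)w$ is a diffeomorphism of $R^d$. So $\mathbf g_\varepsilon(w)$ has density $f(Aw)\det H(w)$, where $f$ is the density of $b$.

The numbers $\lambda_j=\mathrm{tr}(H_jH(\mathbf 1)^{-1})$ are nonnegative and sum to $d$. Call $j$ heavy if $\lambda_j>1$. Let $\Pi$ be the orthogonal projection onto the span of the rows of $A$ and the heavy coordinate vectors. It has rank at most $2d$. It depends on $\mathbf g$ but not on $w$.

Put $x_i=t\theta(u_i-\Pi u_i)$. Then $Ax_i=0$ and $\|x_i\|\le\frac14$, and $x_i$ vanishes on heavy coordinates. Let $\pi$ be the density of $w(\xi)$. For each fixed $\mathbf g$, translate the variable $w$ by $x_i$. This shows that the probability in (8) is at least

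$$\frac1N\sum_i\int_{Z_i}\int_{[3/4,5/4]^N}\pi(w-t\theta\Pi u_i)\,f(Aw)\det H(w+x_i)\,dw\,d\mathbf g.\tag{9}$$

Let $R_j=1/(1-|\xi_j|)$ and $\Gamma=4ER_1^4<\infty$, and take $K_t=2048\,t^4\Gamma$. Call $w=w(\xi)$ good if $w\in[\frac34,\frac54]^N$ and $\sum_jR_j^4\le\Gamma N$. By Markov's inequality, this has probability at least $\frac12$. Fix any $\mathbf g$ and any good $w$.

**Step 3: the determinant.** By the Cauchy–Binet formula, $\det H(w)$ is a polynomial in $w$ with nonnegative coefficients. Its logarithm is therefore convex in $(\ln w_j)_j$. With $m_j=\mathrm{tr}(H_jH(w)^{-1})\le\frac43\lambda_j$, the tangent inequality gives

$$\ln\frac{\det H(w+x_i)}{\det H(w)}\ge\sum_jw_jm_j\ln\Big(1+\frac{x_{ij}}{w_j}\Big).$$

Heavy coordinates contribute nothing, so replace $m_j$ by zero there. Now $m_j\le\frac43$ and $\|m\|^2\le16d/9$. Using $\ln(1+a)\ge a-a^2$ for $|a|\le\frac12$, the right side is at least $m\cdot x_i-1$. Orthonormality gives

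$$\sum_i(m\cdot x_i)^2\le\|m\|^2/16\le d/9.$$

Thus the ratio of determinants is at least $e^{-2}$ for all but $N/8$ indices $i$.

**Step 4: the prior.** We have $w-t\theta\Pi u_i=w(\xi-\delta_i)$, where $\delta_{ij}=t\,u_j\cdot\Pi u_i$. The numbers $u_j\cdot\Pi u_j$ lie in $[0,1]$ and sum to at most $2d$. By the Cauchy–Schwarz inequality,

$$\sum_i\sum_jR_j^2\delta_{ij}^2=t^2\sum_jR_j^2\,(u_j\cdot\Pi u_j)\le t^2\sqrt{2\Gamma Nd}\le\frac N{32}.$$

Hence $\sum_jR_j^2\delta_{ij}^2\le\frac14$ for all but $N/8$ indices $i$. Put $\zeta_j=\frac1{1-\xi_j}-\frac1{1+\xi_j}$. For those indices,

$$\ln\frac{\pi(w-t\theta\Pi u_i)}{\pi(w)}
=4\sum_j\ln\Big[\Big(1+\frac{\delta_{ij}}{1-\xi_j}\Big)\Big(1-\frac{\delta_{ij}}{1+\xi_j}\Big)\Big]\ge4\,\delta_i\cdot\zeta-2.$$

Since $|\zeta_j|\le R_j$, we have $\sum_i(\delta_i\cdot\zeta)^2\le t^2\|\zeta\|^2\le t^2\sqrt\Gamma N$. So $|\delta_i\cdot\zeta|\le3t\,\Gamma^{1/4}$ for all but a further $N/8$ indices.

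**Step 5: conclusion.** At most $N/8$ indices have $\mathbf g\notin Z_i$. Therefore at least $N/2$ indices have $\mathbf g\in Z_i$ and satisfy all the bounds of Steps 3 and 4. For them, the integrand in (9) is at least $c'\pi(w)f(Aw)\det H(w)$, where $c'=\exp(-4-12t\,\Gamma^{1/4})$. Integrating over all $\mathbf g$ and all good $w$ proves (8) with $c_t=c'/4$. ∎

*Proof of Theorem 5.* We choose $N$ labels and let $p=w'/\sum_jw'_j$ on them. If $w'\notin[\frac12,\frac32]^N$, let $p$ be uniform on them. This prior does not depend on the loss. It is therefore enough to bound the mean gap of each fixed loss and decoder, and then average over the seed.

We use Lemma 8 with $d=n$. Each $Z_i$ will be the closure of a union of decision regions. Taking the closure does not change the infimum of a continuous function.

*The $0-1$ loss.* Take $t=3$, $\theta=1/12$, and the coordinate basis. Choose $N=\lceil K_3n\rceil$ labels with distinct length-$k$ prefixes. This is possible because $n(n-1)\ge N$ for large $n$. Let $Z_i$ be the closure of the set where the decoder does not return the $i$th prefix. Each point lies outside at most one $Z_i$.

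We have $w'_I\ge1+2\theta$, while all other weights are at most $1+\theta$. On the event of Lemma 8, the gap is therefore at least $\theta/(3N/2)=1/(18N)$.

*ERR.* Take $t=144$, a power of two $N=2^m\in[K_tn,2K_tn)$, and $\theta=1/(4t\sqrt{\ln N})$. Index labels and basis vectors by $F_2^m$. Put $\chi_a(j)=(-1)^{a\cdot j}$ and $u_a=-\chi_a/\sqrt N$. By Hoeffding's inequality, $w(\xi)$ leaves $[\frac34,\frac54]^N$ with probability at most $2N^{1-t^2/2}<\frac14$.

Write $F_2^m=E_1\oplus E_2$, with dimensions $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$. For large $n$ we have $|E_1|+|E_2|\le3\sqrt N\le n$. Assign vectors $a_1,\dots,a_n$ to the objects so that every element of $E_1\cup E_2$ occurs. Label $y^j$ gives object $i$ the relevance $a_i\cdot j\in\{0,1\}$.

For a permutation $\sigma$, let $S_i$ be the span of $a_{\sigma(1)},\dots,a_{\sigma(i)}$. The $i$th product in (1) is the indicator of $j\perp S_i$, which equals $|S_i|^{-1}\sum_{a\in S_i}\chi_a(j)$. Thus

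$$l(\sigma,y^j)=\sum_a\nu_\sigma(a)\chi_a(j),\qquad\nu_\sigma(a)=\sum_{i\le k}\alpha_i\frac{1[a\in S_i]}{|S_i|},$$

and $\nu_\sigma$ is a probability vector. Orthogonality of the characters gives

$$\sum_jw'_j\,l(\sigma,y^j)=N\nu_\sigma(0)-\theta\sqrt N\,\big(\nu_\sigma\cdot\xi+t\,\nu_\sigma(I)\big).\tag{10}$$

Every permutation that begins with a basis of $F_2^m$ minimizes $\nu_\sigma(0)$. The index $I$ is a sum of an element of $E_1$ and an element of $E_2$, so some such permutation $\sigma^*$ has $I\in S_2$. Then $\nu_{\sigma^*}(I)\ge\alpha_2/4\ge1/24$. Since $|\nu_\sigma\cdot\xi|\le1$, any $\sigma$ with $\nu_\sigma(I)\le1/48$ exceeds $\sigma^*$ in (10) by at least

$$\theta\sqrt N\,(t/48-2)=\theta\sqrt N.$$

Let $Z_a$ be the closure of the set where the decoded permutation has $\nu_\sigma(a)\le1/48$. Each point lies outside fewer than $48$ of these sets. On the event of Lemma 8, the gap is at least $2\theta/(3\sqrt N)=\Omega(1/\sqrt{n\log n})$. ∎

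The same arguments determine the tradeoff between dimension and regret in classification.

**Corollary 9.** *For the $0-1$ loss with any finite number of classes that is at least $K_3d$, the optimal worst-case gap of a random convex loss on $R^d$, with an arbitrary decoder, is $\Theta(1/d)$.*

*Proof.* The lower bound is the $0-1$ case above, in dimension $d$. For the upper bound, use $\psi_y$ alone, with a bijective code, $\eta=\frac12$, and $\tau_j=(j-U)/d$. Decode to the most frequent entry of $\lceil q\rceil$. Almost surely no $q_j^*$ is an integer, so every minimizing sequence eventually has $\lceil q\rceil=s$. The counting argument of Section 4.4.1 bounds the regret by $4/d$. ∎

## 7. Conclusion

We have shown that convexity, $n$ scores, and sorting are compatible with vanishing regret on every label distribution, for the four measures studied here. The step that makes this possible is a single random draw of the loss. The rate is optimal for the top-$k$ $0-1$ loss with $2\le k\le n/2$, and optimal up to a logarithmic factor for ERR. The results are asymptotic in the list length, and we have not evaluated the losses experimentally.

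Three questions remain open. (1) For whole permutations, the optimal gap lies between orders $1/n$ and $1/\log n$. A generic subspace meets few permutation cones once its codimension is well above $\ln n$ (Kabluchko et al., 2017), so a better upper bound needs a different construction. (2) The optimal exponents for AP and PD are unknown. (3) It is unknown which rates are achievable for cost-sensitive measures when the transfer and smoothness constants must be polynomial in $n$.
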